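# Look Before You Pull: A Square-Root Law for Random Observation Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial bandits with side observations when the observation graph is drawn afresh in every round, and ask what the player gains by seeing the graph before acting rather than after. For every distribution of graphs and every horizon, we determine both minimax regrets to within one logarithmic factor, in terms of two domination numbers. Our main result is that the informed number can be as small as half the square root of the uninformed one, and no smaller. With $K$ actions and a long horizon, the largest possible ratio of the two regrets is $\Theta(K^{1/4})$, and undirected graphs attain it. We also find the exact order of the gain for Erdős–Rényi graphs of density $1/K$, and give an efficient informed algorithm that does not know the distribution.

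## 1 Introduction

In sequential prediction, a player repeatedly chooses one of $K$ actions and competes with the best fixed action over $T$ rounds. The attainable regret depends on the feedback. It is of order $\sqrt{T\ln K}$ when all losses are revealed, and of order $\sqrt{KT}$ when only the loss of the chosen action is revealed [5, 6]. Mannor and Shamir [17] connected these extremes through a graph: playing an action reveals its own loss and the losses of its out-neighbors.

Alon, Cesa-Bianchi, Gentile and Mansour [3] made two distinctions within this model. The graphs may be *adversarial* or *random*. The player may be *informed*, seeing the current graph before acting, or *uninformed*, seeing it afterwards. For undirected graphs with independence numbers $\alpha_t$, they showed that an uninformed player already achieves the informed rate $\widetilde O\big(\sqrt{\sum_t\alpha_t}\big)$. The same was later proved for directed graphs [16, 1]. Polynomial costs of hiding the graph are known when some actions do not reveal their own loss [1], or when the graph is never disclosed [10]. In the original model, being informed has therefore appeared to be of little value.

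For random graphs, [3] and its journal version [2] treat only the uninformed Erdős–Rényi model. Later work allows unknown densities [15] and unequal arc probabilities [12], again with a player who acts before the graph is realized. To our knowledge, the following question has not been asked: *how much is it worth to see a random graph before acting?*

It can be worth a polynomial factor. Let the graph be an undirected star with a uniformly random center. Its independence number is $K-1$, and the uninformed regret is of order $\sqrt{KT}$. Suppose an informed player wants to draw an action from a distribution $p$. The losses do not depend on the current graph, so it suffices that the action has law $p$ *on average over the graph*. The player can therefore couple the action with the center, so that the two coincide as often as possible. This exploration is free, and it lowers the regret to order $K^{1/4}\sqrt T$.

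We show that this example is extremal. To each distribution of graphs we attach two domination numbers, $\kappa^{\rm in}$ and $\kappa^{\rm un}$. For a fixed graph, both are within a factor of two of the independence number. Our results are the following.

- At long horizons the two minimax regrets are $\sqrt{\kappa^{\rm in}T}$ and $\sqrt{\kappa^{\rm un}T}$, to within a factor $O(\ln K)$. A refinement covers every horizon. Arcs may be arbitrarily correlated.
- We always have $\kappa^{\rm in}\ge\frac12\sqrt{\kappa^{\rm un}}$, and the constant is sharp. For $T\ge K^{3/2}$, the largest ratio of the two regrets is $\Theta(K^{1/4})$, with no logarithmic slack.
- With independent arcs, the two numbers differ by a factor $O(\ln K/\ln\ln K)$. In the Erdős–Rényi model of density $1/K$, being informed lowers the regret from $\Theta(\sqrt{KT})$ to $\Theta\big(\sqrt{KT\ln\ln K/\ln K}\big)$.
- Against oblivious adversaries, regret $\widetilde O(\sqrt{\kappa^{\rm in}T})$ is achieved efficiently without any knowledge of the distribution.

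The main tool is a coupling lemma (Lemma 12). It plays the role that the bounds derived from Turán's theorem play in [3].

The question has a practical reading. Consider a sensor network in which the queried sensor also relays the readings of the sensors it can currently reach, as in [12]. Connectivity fluctuates, and the operator may be able to measure it before issuing a query. Our results say that this measurement is worth little if links fail independently. It can be worth a great deal if many links of a sensor come up together.

## 2 Protocol, notation, and preliminaries

Let $V=\{1,\dots,K\}$ with $K\ge2$. A graph $G$ is given by its observation sets $S_i(G)\subseteq V$, where $i\in S_i(G)$ for all $i$. Its independence number $\alpha(G)$ ignores orientations. Fix a distribution $\mathcal D$ over graphs. Round $t$ proceeds as follows.

1. The adversary picks losses $\ell_t\in[0,1]^K$, which may depend on earlier graphs and actions.
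2. A graph $G_t\sim\mathcal D$ is drawn independently of everything so far.
3. The player picks $I_t$, incurs $\ell_{I_t,t}$, and observes $\ell_{j,t}$ for all $j\in S_{I_t}(G_t)$.

An informed player sees $G_t$ before step 3, and an uninformed player sees it after. The regret is $\max_k\mathbb E\sum_{t\le T}(\ell_{I_t,t}-\ell_{k,t})$. We write $R^{\rm in}_T$ and $R^{\rm un}_T$ for its minimax values when $\mathcal D$ and $T$ are known. All asymptotic notation hides absolute constants only, except that $\widetilde O$ also hides powers of $\ln(KT)$.

A *rule* $\pi$ maps each graph to a distribution on $V$. It is *blind* if it is constant. For $G\sim\mathcal D$ and $I\sim\pi(G)$, define the playing and observation probabilities
$$m_i(\pi)=\mathbb P(I=i),\qquad q_i(\pi)=\mathbb P\big(i\in S_I(G)\big).$$
Both are linear in $\pi$, and $q_i\ge m_i$.

Let $\Pi$ be the set of all rules in the informed setting, and the set of blind rules in the uninformed setting. In both cases $\Pi$ is compact and convex. *Statements without a superscript "in" or "un" hold in both settings.*

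For $\varepsilon\in[0,1]$, define the *hereditary domination number* $\kappa(\varepsilon)$ by
$$\frac1{\kappa(\varepsilon)}=\min_{\emptyset\ne U\subseteq V}\ \max_{\pi\in\Pi:\ \sum_{i\notin U}m_i(\pi)\le\varepsilon}\ \min_{j\in U}q_j(\pi),\tag{1}$$
and let $\kappa=\kappa(0)$. In words, every set $U$ admits a rule that plays inside $U$ and observes each member of $U$ with probability at least $1/\kappa$. The parameter $\varepsilon$ is a budget for playing outside $U$. The function $\kappa(\cdot)$ is nonincreasing, with values in $[1,K]$.

Definition (1) adapts to random graphs the distinction of Kocák and Carpentier [14] between exploring a set from inside and from outside. Fractional domination and its dual were used for fixed graphs in [9]. In dual form, the two settings differ only in the order of a maximum and an expectation. All proofs are in the appendix.

**Fact 1.** *With $\mu$ ranging over distributions on $V$,*
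$$\frac1{\kappa^{\rm un}}=\min_\mu\max_{i\in\operatorname{supp}\mu}\mathbb E\big[\mu(S_i(G))\big],\qquad\frac1{\kappa^{\rm in}}=\min_\mu\mathbb E\Big[\max_{i\in\operatorname{supp}\mu}\mu(S_i(G))\Big].$$
*Moreover, $\kappa^{\rm in}\le\kappa^{\rm un}\le2/\mathbb E[1/\alpha(G)]$. If $\mathcal D$ is concentrated on one graph $G$, then $\alpha(G)\le\kappa^{\rm in}=\kappa^{\rm un}\le2\alpha(G)$.*

Finally, for a distribution $p$ on $V$, let
$$\Pi_\varepsilon(p)=\Big\{\pi\in\Pi:\ \sum_i\big(m_i(\pi)-p_i\big)_+\le\varepsilon\Big\}.$$
In the informed setting, $\Pi_0(p)$ describes all couplings of $I\sim p$ with $G\sim\mathcal D$. In the uninformed setting it contains only the independent coupling.

## 3 Algorithms with Coupled Exploration: The Case of a Known Distribution

Our first algorithm adds a coupling step to a forecaster of the INF family [5]. Let $g:(0,1]\to(0,\infty)$ be continuous and nondecreasing, with
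$$\int_0^1\frac{du}{g(u)}=\infty\qquad\text{and}\qquad B_g:=\int_0^1\frac{\min\{1,Ku\}}{g(u)}\,du<\infty.$$
Put $\phi(x)=-\int_0^1\frac{\min\{x,u\}}{g(u)}\,du$ for $x\in[0,1]$.

> **Algorithm 1: INF-CPL**
>
> **Parameters:** $g$, $\eta>0$, $\varepsilon\in[0,1]$. **For** $t=1,2,\dots$:
>
> 1. Let $p_t$ minimize $\eta\sum_{s<t}\langle p,\widehat\ell_s\rangle+\sum_i\phi(p_i)$ over distributions $p$ on $V$.
> 2. Let $\pi_t$ minimize $\sum_i g(p_{i,t})/q_i(\pi)$ over $\pi\in\Pi_\varepsilon(p_t)$. Call the minimum $Q_t$.
> 3. Play $I_t\sim\pi_t(G_t)$.
> 4. Set $\widehat\ell_{i,t}=\ell_{i,t}\,\mathbb I\{i\in S_{I_t}(G_t)\}/q_i(\pi_t)$ for each $i$.

Unlike the estimates of Exp3-SET [3], those in step 4 divide by a probability that is averaged over the graph. Averaged weights of this kind also appear in [7, 12]. All upper bounds for a known distribution rest on the following statement.

**Theorem 2.** *The regret of INF-CPL is at most*
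$$\varepsilon T+\frac{B_g}\eta+\frac\eta2\sum_{t=1}^T\mathbb E[Q_t].$$
*In particular, if $Q_t\le Q$ always, then $\eta=\sqrt{2B_g/(QT)}$ gives regret at most $\varepsilon T+\sqrt{2B_gQT}$.*

The difficulty is to bound $Q_t$. The rules supplied by (1) may concentrate on a few well-connected actions, whereas we need a rule with prescribed playing probabilities. Lemma 12 resolves this conflict for all scales of $p_t$ at once. We combine it with Tsallis regularization, $g(u)=u^{1+\beta}$, and tune the exponent as in [20, 11].

**Corollary 3.** *For every $\varepsilon\in[0,1]$,*
$$R_T\le\varepsilon T+17\Big(2+\ln\frac K{\kappa(\varepsilon)}\Big)\sqrt{\kappa(\varepsilon)\,T}.$$

For the lower bound we use the change of measure of [6], drawing the best action from a dual solution of (1).

**Theorem 4.** *For every $\varepsilon\in[0,1]$, we have $R_T\ge\frac1{16}\min\big\{\varepsilon T,\sqrt{\kappa(\varepsilon)T}\big\}$. Consequently,*
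$$R_T\ge\tfrac1{23}\min\big\{\sqrt{\kappa T},\,T^{2/3}\big\}.\tag{2}$$
*An oblivious adversary suffices. The informed bounds hold even if the player sees all of $G_1,\dots,G_T$ before the first round.*

**Corollary 5.** *Let $\varepsilon_T=\sup\{\varepsilon\in[0,1]:\varepsilon^2T\le\kappa(\varepsilon)\}$. For every $\mathcal D$ and $T$,*
$$\tfrac1{16}\,\varepsilon_TT\le R_T=O(\varepsilon_TT\ln K).$$
*For $T\ge\kappa^3$, we have $R_T=\Omega(\sqrt{\kappa T})$ and $R_T=O\big(\sqrt{\kappa T}\ln(eK/\kappa)\big)$.*

For a fixed graph, a characterization at every horizon to within polylogarithmic factors was given in [14]. In that case the two settings coincide. Note also that, by Theorem 4, seeing future graphs is worth at most a factor $O(\ln K)$ beyond seeing the current one.

## 4 The Value of Being Informed: A Square-Root Law

We now compare the two settings. For a fixed $\mu$, the two objectives in Fact 1 can differ by a factor of order $K$, as they do for the random star and the uniform $\mu$. However, the adversary can confine the good actions to a small random subset, which rarely spans an arc. This limits the gain.

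**Theorem 6.** *Every distribution of graphs satisfies*
$$\tfrac12\sqrt{\kappa^{\rm un}}\le\kappa^{\rm in}\le\kappa^{\rm un}.$$
*The constant $\frac12$ cannot be increased.*

The constant is approached by the *hub model*, in which each action independently reveals all losses with probability $r$, and otherwise reveals only its own. Every arc then has probability $r$, exactly as in the Erdős–Rényi model. Thus arc probabilities determine $\kappa^{\rm un}$, by Fact 1, while $\kappa^{\rm in}$ depends on their correlations.

The consequences of Theorem 6 can be stated without any graph parameter.

**Corollary 7.** *For every $\mathcal D$ and $T$:*

1. *If $R^{\rm in}_T<T^{2/3}/23$, then $R^{\rm un}_T=O\big((R^{\rm in}_T)^2\ln K/\sqrt T\big)$.*
2. *The ratio $R^{\rm un}_T/R^{\rm in}_T$ is $O(K^{1/4})$ if $T\ge K^{3/2}$, and it is $O(K^{1/3})$ for all $T$.*

A single undirected example shows that these statements are tight.

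**Theorem 8.** *Let $G$ be the undirected star with a uniformly random center. Then*
$$R^{\rm un}_T=\Theta\big(\min\{T,\sqrt{KT}\}\big),\qquad R^{\rm in}_T\le7K^{1/4}\sqrt T,\qquad R^{\rm in}_T=O\big((T\ln K)^{2/3}\big).$$
*Hence, for all $K$ and all $T\ge K^{3/2}$,*
$$\sup_{\mathcal D}\ \frac{R^{\rm un}_T}{R^{\rm in}_T}=\Theta\big(K^{1/4}\big).$$
*At $T=K$ the star has ratio $\Omega\big(K^{1/3}/\ln^{2/3}K\big)$.*

These results exhibit a threshold. Let $K$ be polynomial in $T$, and ignore logarithms. If an informed player can guarantee regret $T^{1/2+a}$ with $a<1/6$, then an uninformed player can guarantee $T^{1/2+2a}$. The star with $K\approx T^{4a}$ shows that this is best possible. As the informed exponent approaches $2/3$, the uninformed exponent thus stays below $5/6$. At $2/3$ it can jump to $1$, as the star with $K=T$ shows.

Polynomial gains require correlated arcs. Let $d_K$ be the least integer $d$ with $d!\ge K$, so that $d_K\sim\ln K/\ln\ln K$.

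**Theorem 9.** *If the arcs are present independently, with arbitrary probabilities, then $\kappa^{\rm un}\le(2d_K+8)\,\kappa^{\rm in}$. If every arc has probability $1/K$ and $T\ge K$, then*
$$R^{\rm un}_T=\Theta\big(\sqrt{KT}\big)\qquad\text{and}\qquad R^{\rm in}_T=\Theta\big(\sqrt{KT/d_K}\big).$$

So the two settings differ by an unbounded factor even in the random model studied in [3]. At this density an action yields fewer than one side observation on average.

## 5 Algorithms with Rehearsed Exploration: The Case of an Unknown Distribution

INF-CPL needs $\mathcal D$, and its coupling step optimizes over the whole support of $\mathcal D$. Substituting an estimate of $\mathcal D$ is delicate, because an error in the playing probabilities is paid in every round. We instead construct a random rule whose playing probabilities are exactly right in expectation, however few graphs have been seen.

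The idea is to *rehearse* a greedy set cover on past graphs, under a quota for each action. The quotas are used up exactly. We then apply a random step of the rehearsal to the current graph. Throughout this section $T\ge2$, $\tau=4\ln(KT)$ and $M=\lceil\log_2T\rceil$.

> **Procedure Rehearse**$(\mu;H_1,\dots,H_n)$
>
> Set the quotas $c_1=n\mu$. **For** $s=1,\dots,n$:
>
> 1. Let $A_s=\{j\in\operatorname{supp}\mu:\sum_{r<s}y_{j,r}<\tau\}$.
> 2. Let $\sigma_s$ be the rule that maps $G$ to a distribution $x\le c_s$ maximizing $\sum_ix_i\,\mu(S_i(G)\cap A_s)$. It fills the quotas in decreasing order of the coefficients, breaking ties by index.
> 3. Set $x_s=\sigma_s(H_s)$, $c_{s+1}=c_s-x_s$, and $y_{j,s}=\sum_{i:\,j\in S_i(H_s)}x_{i,s}$.
>
> **Return** the rule $\sigma=\frac1n\sum_s\sigma_s$ and the set $C=\{j\in\operatorname{supp}\mu:\sum_{s\le n}y_{j,s}\ge\tau\}$.

Step 2 is feasible because the entries of $c_s$ sum to $n-s+1\ge1$.

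> **Algorithm 2: Exp3-REH**
>
> **For** $n=1,2,4,\dots$, run the following epoch in blocks of $N=Mn$ rounds. Set $\eta=\frac2M\sqrt{N\ln K/T}$, initialize two weight vectors to all ones, and play arbitrarily in block $0$. **For** blocks $b=1,2,\dots$:
>
> 1. Let $p$ be the normalization of weight vector number $b\bmod2$. Split the graphs of block $b-1$ into $M$ consecutive batches of size $n$.
> 2. Set $U_1=V$. For $l=1,\dots,M$, obtain $(\sigma^l,C_l)$ by running Rehearse on $p(\cdot\mid U_l)$ and batch $l$. Set $w_l=p(U_l)/M$ and $U_{l+1}=U_l\setminus C_l$. If $U_l$ is empty, skip the call and take $C_l=\emptyset$.
> 3. Let $\rho_i=p_i\big(1-\frac1M\sum_{l\le M}\mathbb I\{i\in U_l\}\big)$ and $w_0=\sum_i\rho_i$. If $w_0>0$, let $\sigma^0$ be the blind rule $\rho/w_0$.
> 4. Draw $J$ from $(w_0,\dots,w_M)$. In each round of the block, play $I_t\sim\sigma^J(G_t)$ with fresh randomness.
> 5. If $J\ge1$ and $j\in C_J$ was observed in the block, let $\widehat\ell_j$ be the average of its observed losses divided by $w_J$. In all other cases let $\widehat\ell_j=0$. Multiply entry $j$ of the current weight vector by $e^{-\eta\widehat\ell_j}$.
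> 6. If $p(U_{M+1})>1/T$, end the epoch.

Several ingredients have precedents. Greedy covering drives Exp3-DOM [3]. Choosing a random step is an online-to-batch conversion [8]. Averaging the observed losses within a block comes from [12], and staggering blocks to remove dependencies from [19]. Rematching samples while preserving their law is familiar in mechanism design [13].

**Theorem 10.** *In the informed setting, against any oblivious adversary, Exp3-REH has regret*
$$O\big(\sqrt{\kappa^{\rm in}T}\,\ln^{5/2}(KT)\big).$$
*It knows neither $\mathcal D$ nor $\kappa^{\rm in}$, and uses $O(K^2)$ amortized arithmetic operations per round.*

The bound has no additive term polynomial in $K$. By Theorem 4, it is optimal up to logarithmic factors for every $\mathcal D$ once $T\ge(\kappa^{\rm in})^3$.

## 6 Conclusions and open problems

When observation graphs are random, the role of the independence number is taken over by two domination numbers, one for each setting. Seeing the graph first replaces the uninformed number by, at best, roughly its square root. The gain comes from correlating the action with the graph while keeping its law unchanged. Three questions remain open.

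1. Does Theorem 10 hold against nonoblivious adversaries? Our proof needs the losses to be independent of the rehearsal.
2. Can the informed rate of Corollary 5 be attained efficiently at short horizons when $\mathcal D$ is unknown?
3. How much of the graph must be inspected before acting? Lemma 13 suggests that about $\kappa^{\rm in}$ observation sets per round may be enough.

## A Technical lemmas and proofs

We write $\mathbb E_t$ for expectation given the first $t-1$ rounds and $\ell_t$. We omit $G$ from $S_i(G)$ when it is clear.

**Proof of Fact 1.** Fix $U$. By the minimax theorem, the inner max-min in (1) equals $\min_\mu\max_\pi\sum_j\mu_jq_j(\pi)$, with $\mu$ supported in $U$. For $\varepsilon=0$, this maximum is $\max_{i\in U}\mathbb E\mu(S_i)$ over blind rules, and $\mathbb E\max_{i\in U}\mu(S_i)$ over all rules. For a given $\mu$, both are smallest when $U=\operatorname{supp}\mu$. This proves the two formulas, and hence $\kappa^{\rm in}\le\kappa^{\rm un}$.

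The Motzkin–Straus theorem [18] states that two independent draws from any $\mu$ are equal or adjacent with probability at least $1/\alpha(G)$. Taking orientations into account, $\sum_i\mu_i\mu(S_i)\ge1/(2\alpha(G))$. Taking expectations gives $1/\kappa^{\rm un}\ge\frac12\mathbb E[1/\alpha(G)]$. For a fixed graph the two formulas agree, and the uniform distribution on a largest independent set gives $\kappa\ge\alpha(G)$. ∎

**Proof of Theorem 2.** We have $\phi\le0$, $\phi''=1/g$ and $\phi'(0+)=-\infty$. Let $F_t$ be the objective in step 1. Its minimizer $p_t$ has full support. Hence $F_t(p)-F_t(p_t)=\sum_iD(p_i,p_{i,t})$ for every distribution $p$, where $D$ is the Bregman divergence of $\phi$.

For $z\ge0$ and $x,x'\in(0,1]$,
$$z(x'-x)+D(x',x)\ge-\tfrac12z^2g(x).$$
This is clear if $x'\ge x$. If $x'<x$, it follows from $D(x',x)\ge(x-x')^2/(2g(x))$, which holds because $g$ is nondecreasing. Therefore
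$$F_{t+1}(p_{t+1})-F_t(p_t)\ge\eta\langle p_t,\widehat\ell_t\rangle-\frac{\eta^2}2\sum_ig(p_{i,t})\widehat\ell_{i,t}^{\,2}.$$
Sum over $t$, using $F_1(p_1)=K\phi(1/K)=-B_g$ and $F_{T+1}(p_{T+1})\le\eta\sum_t\widehat\ell_{k,t}$. This gives
$$\sum_t\big(\langle p_t,\widehat\ell_t\rangle-\widehat\ell_{k,t}\big)\le\frac{B_g}\eta+\frac\eta2\sum_{t,i}g(p_{i,t})\widehat\ell_{i,t}^{\,2}.$$

The blind rule $p_t$ is feasible in step 2, so $Q_t$ is finite and every $q_i(\pi_t)$ is positive. Since $G_t$ is independent of the past and of $\ell_t$,
$$\mathbb E_t\widehat\ell_{i,t}=\ell_{i,t},\qquad\mathbb E_t\widehat\ell_{i,t}^{\,2}\le\frac1{q_i(\pi_t)},\qquad\mathbb E_t\ell_{I_t,t}=\langle m(\pi_t),\ell_t\rangle\le\langle p_t,\ell_t\rangle+\varepsilon.$$
Taking expectations completes the proof. ∎

The next lemma shows that prescribing the playing probabilities costs only a factor of two in the average observation probability.

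**Lemma 11.** *For every distribution $\mu$ on $V$, there is $\pi\in\Pi_\varepsilon(\mu)$ with $\sum_j\mu_jq_j(\pi)\ge1/(2\kappa(\varepsilon))$.*

**Proof.** For each nonempty $U$, let $\pi_U$ attain the maximum in (1). Run a clock $s$ from $0$ to $1$ and maintain a vector $\nu$, initially equal to $\mu$. While $\operatorname{supp}\nu=U$, use the rule $\pi_U$ and decrease each $\nu_i$, $i\in U$, at rate $m_i(\pi_U)$.

The support only shrinks, so there are at most $K$ phases. The mass of $\nu$ decreases at rate at most $1$. Hence at time $s<1$ the set $U$ is nonempty, and $\mu(U)\ge\nu(U)\ge1-s$.

Let $\pi$ be the time average of the rules used. An action $i$ receives playing probability at most $\mu_i$ while it belongs to $U$. The probability spent outside the current $U$ totals at most $\varepsilon$. Thus $\pi\in\Pi_\varepsilon(\mu)$. Finally,
$$\sum_j\mu_jq_j(\pi)\ge\int_0^1\frac{1-s}{\kappa(\varepsilon)}\,ds=\frac1{2\kappa(\varepsilon)}.\qquad∎$$

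We now turn this bound on an average into a bound on a negative moment.

**Lemma 12.** *Let $p$ have full support and let $\beta\in(0,1)$. There is $\pi^*\in\Pi_\varepsilon(p)$ such that*
$$\sum_i\frac{p_i}{q_i(\pi^*)^{1-\beta}}\le\frac{\big(12\kappa(\varepsilon)\big)^{1-\beta}}\beta.$$

**Proof.** Put $a=1-\beta$, and write $\kappa$ for $\kappa(\varepsilon)$. The function $\pi\mapsto\sum_ip_iq_i(\pi)^{-a}$ is lower semicontinuous on the compact convex set $\Pi_\varepsilon(p)$, and it is finite at the blind rule $p$. Let $\pi^*$ be a minimizer, with value $F$. Relabel the actions so that $0<q_1(\pi^*)\le\dots\le q_K(\pi^*)$.

Cut $(0,1]$ into consecutive intervals of lengths $p_1,\dots,p_K$, and let $j(x)$ be the index of the interval containing $x$. For $l\ge0$, let $\mu^l$ be the law of $j(x)$ when $x$ is uniform on $(2^{-l-1},2^{-l}]$. Let $\pi^l$ be the rule that Lemma 11 gives for $\mu^l$. Since $p=\sum_l2^{-l-1}\mu^l$, the rule $\pi'=\sum_l2^{-l-1}\pi^l$ belongs to $\Pi_\varepsilon(p)$.

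For $x\in(0,1]$, choose $h\ge0$ with $2^{-h}\le x<2^{-h+1}$. Using $q_j(\pi')\ge2^{-l-1}q_j(\pi^l)$ on the $l$-th dyadic interval, we get
$$\int_0^xq_{j(y)}(\pi')\,dy\ge\sum_{l\ge h}\frac{4^{-l-1}}{2\kappa}=\frac{4^{-h}}{6\kappa}\ge\frac{x^2}{24\kappa}=\int_0^x\frac y{12\kappa}\,dy.\tag{3}$$

The step function $w(x)=q_{j(x)}(\pi^*)^{-1-a}$ is positive and nonincreasing. It is therefore a nonnegative combination of indicators of intervals $(0,x]$, and (3) gives the first inequality in
$$\frac1{12\kappa}\int_0^1x\,w(x)\,dx\le\int_0^1w(x)\,q_{j(x)}(\pi')\,dx\le\int_0^1w(x)\,q_{j(x)}(\pi^*)\,dx=F.$$
The second inequality holds because the derivative of the objective at its minimizer $\pi^*$, in the direction $\pi'-\pi^*$, is nonnegative.

By Hölder's inequality and $\int_0^1x^{-a}dx=1/\beta$,
$$F=\int_0^1\big(x\,w(x)\big)^{\frac a{1+a}}\,x^{-\frac a{1+a}}\,dx\le(12\kappa F)^{\frac a{1+a}}\,\beta^{-\frac1{1+a}}.$$
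Rearranging yields $F\le(12\kappa)^a/\beta$. ∎

**Proof of Corollary 3.** Write $\kappa$ for $\kappa(\varepsilon)$. Take $g(u)=u^{1+\beta}$ with $\beta=1/(2+\ln(K/\kappa))\le1/2$. Then
$$B_g=\frac{K^\beta}{1-\beta}+\frac{K^\beta-1}\beta\le\frac{2K^\beta}\beta.\tag{4}$$
Let $\pi^*$ be given by Lemma 12 for $p=p_t$, and let $\bar\pi$ be the even mixture of $\pi^*$ and the blind rule $p$. Then $\bar\pi\in\Pi_\varepsilon(p)$ and
$$q_i(\bar\pi)\ge\tfrac12\big(q_i(\pi^*)+p_i\big)\ge\tfrac12\,q_i(\pi^*)^{1-\beta}p_i^\beta.$$
Hence $Q_t\le24\kappa^{1-\beta}/\beta$. Theorem 2 bounds the regret by $\varepsilon T+\beta^{-1}\sqrt{96(K/\kappa)^\beta\kappa T}$. To finish, note that $(K/\kappa)^\beta\le e$ and $\sqrt{96e}<17$. ∎

**Proof of Theorem 4.** We may assume $\varepsilon>0$. Write $k=\kappa(\varepsilon)$.

Suppose first that $k<4$. Give action 1 independent fair-coin losses, action 2 the complementary losses, and all other actions loss 1. Every player has expected loss at least $T/2$. By Khintchine's inequality, the better of the first two actions has expected loss at most $T/2-\sqrt{T/8}$. So some fixed loss sequence forces regret $\sqrt{T/8}\ge\sqrt{kT}/16$.

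Now let $k\ge4$. By the minimax theorem, there are a set $U$ and a distribution $\mu$ on $U$ with the following property. Writing $\lambda(\pi)=\sum_{i\notin U}m_i(\pi)$, every $\pi\in\Pi$ with $\lambda(\pi)\le\varepsilon$ satisfies $\sum_j\mu_jq_j(\pi)\le1/k$. Applying this to the rule that always plays $j\in U$ gives $\mu_j\le1/k$.

If $\lambda(\pi)>\varepsilon$, apply the property to the rule that follows $\pi$ with probability $\varepsilon/\lambda(\pi)$ and otherwise plays a fixed action of $U$. It follows that every $\pi\in\Pi$ satisfies
$$\sum_j\mu_jq_j(\pi)\le\frac{1+\lambda(\pi)/\varepsilon}k.\tag{5}$$

Let $\delta=\frac18\min\{\varepsilon,\sqrt{k/T}\}$. Under $P_0$, actions outside $U$ have loss 1, and losses in $U$ are independent fair coins. For $j\in U$, the law $P_j$ is the same except that the losses of $j$ have mean $\frac12-\delta$. Let $N_j$ and $O_j$ count the plays and the observations of $j$, and let $N_{\rm out}$ count the plays outside $U$.

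If $\mathbb E_0N_{\rm out}>\varepsilon T$, the regret under $P_0$ exceeds $\varepsilon T/2$ and we are done. Assume otherwise. Under $P_0$, the conditional law of $I_t$ given $G_t$ is a rule in $\Pi$. In the informed setting this remains true for a player who sees future graphs. Summing (5) over $t$ gives $\sum_j\mu_j\mathbb E_0O_j\le2T/k$.

By the chain rule, the Kullback–Leibler divergence between the laws of the player's transcript under $P_0$ and $P_j$ is
$$-\tfrac12\ln(1-4\delta^2)\,\mathbb E_0O_j\le4\delta^2\,\mathbb E_0O_j.$$
The inequalities of Pinsker and Jensen now give
$$\sum_j\mu_j\mathbb E_jN_j\le\sum_j\mu_j\mathbb E_0N_j+T\sqrt{2\delta^2\sum_j\mu_j\mathbb E_0O_j}\le\frac Tk+2\delta T\sqrt{\frac Tk}\le\frac T2.$$
So for some $j$, the regret under $P_j$ is at least $\delta(T-\mathbb E_jN_j)\ge\delta T/2$. This is the first claim.

For (2), note that redirecting all plays outside $U$ to a fixed action of $U$ lowers each $q_j$ by at most $\varepsilon$. Hence $1/\kappa(\varepsilon)\le1/\kappa+\varepsilon$. Take $\varepsilon=\max\{1/\kappa,T^{-1/3}\}$. Then $\kappa(\varepsilon)\ge1/(2\varepsilon)$ and $\varepsilon T\ge\sqrt{T/\varepsilon}$. The first claim gives $R_T\ge\frac1{16}\sqrt{T/(2\varepsilon)}$, which implies (2). ∎

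**Proof of Corollary 5.** The set defining $\varepsilon_T$ is an interval, because $\kappa(\cdot)$ is nonincreasing. For the lower bound, let $\varepsilon$ increase to $\varepsilon_T$ in Theorem 4. For the upper bound, use $R_T\le T$ if $\varepsilon_T=1$. Otherwise let $\varepsilon$ decrease to $\varepsilon_T$ in Corollary 3, using $\kappa(\varepsilon)<\varepsilon^2T$. The last statement follows from (2) and from Corollary 3 with $\varepsilon=0$. ∎

**Proof of Theorem 6.** We use random sparsification, as in the probabilistic construction of independent sets [4]. Let $\mu$ attain the minimum for $\kappa^{\rm un}$ in Fact 1. Draw $X_1,\dots,X_n$ from $\mu$, independently of each other and of $G$, and let $\widehat\mu$ be their empirical distribution. Then
$$\max_a\widehat\mu(S_{X_a})\le\frac1n\Big(1+\sum_{a\ne b}\mathbb I\{X_b\in S_{X_a}\}\Big),$$
where the sum is over ordered pairs. Each indicator has expectation at most $1/\kappa^{\rm un}$. Apply the formula for $\kappa^{\rm in}$ to each realization of $\widehat\mu$ and average. This gives
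$$\frac1{\kappa^{\rm in}}\le\frac1n+\frac{n-1}{\kappa^{\rm un}}.$$
The choice $n=\lceil\sqrt{\kappa^{\rm un}}\rceil$ proves the lower bound. The upper bound is in Fact 1.

For sharpness, consider the hub model. The uniform $\mu$ shows that $1/\kappa^{\rm un}\le r+1/K$. Given a set $U$ of size $n$, play a hub of $U$ if there is one, and otherwise play a uniform action of $U$. Each member of $U$ is missed with probability
$$(1-r)^n\Big(1-\frac1n\Big)\le\frac1{(1+rn)(1+1/n)}\le\frac1{1+2\sqrt r}.$$
Thus $\kappa^{\rm in}\le1+1/(2\sqrt r)$. Now let $r\to0$ and $rK\to\infty$. ∎

**Proof of Corollary 7.** If $R^{\rm in}_T<T^{2/3}/23$, then (2) gives $\kappa^{\rm in}\le(23R^{\rm in}_T)^2/T$. Part 1 follows from $\sqrt{\kappa^{\rm un}}\le2\kappa^{\rm in}$ and Corollary 3.

For part 2, (2) and Theorem 6 give
$$R^{\rm in}_T=\Omega\big(\min\{(\kappa^{\rm un})^{1/4}\sqrt T,\ T^{2/3}\}\big).$$
Since $2+\ln x\le4x^{1/4}$ for $x\ge1$, Corollary 3 gives $R^{\rm un}_T=O\big((K\kappa^{\rm un})^{1/4}\sqrt T\big)$. In particular, $R^{\rm un}_T=O(\min\{T,\sqrt{KT}\})$. Hence
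$$R^{\rm un}_T/R^{\rm in}_T=O\big(K^{1/4}+\min\{T^{1/3},K^{1/2}T^{-1/6}\}\big),$$
which implies both claims. ∎

**Proof of Theorem 8.** Every action has $\mathbb E|S_i|\le3$. Taking $U=V$ in (1) gives $\kappa^{\rm un}(1)\ge K/3$. Theorem 4 with $\varepsilon=1$ gives the uninformed lower bound. The matching upper bound was noted in the preceding proof.

For the informed player, fix $p$ and let $h=\sum_i\min\{p_i,1/K\}$. When the center is $c$, play $c$ with probability $\min\{1,Kp_c\}$. Otherwise draw an action with probabilities proportional to $(p_i-1/K)_+$. The first branch has total probability $h$, and $\sum_i(p_i-1/K)_+=1-h$. So this rule lies in $\Pi_0(p)$, and it has $q_i\ge\max\{p_i,h\}$ for all $i$.

Take $g(u)=u^{3/2}+\min\{u,\sqrt{u/K}\}$. Then $g(u)\le2u$ and
$$B_g\le\int_0^{1/K}K\,du+\int_{1/K}^{1/\sqrt K}\sqrt{K/u}\,du+\int_{1/\sqrt K}^1u^{-3/2}\,du\le5K^{1/4}.$$
Let $H=\{i:p_i\ge1/K\}$ and $n=|H|\ge1$, so that $h=n/K+p(V\setminus H)$. The actions outside $H$ contribute at most $2p(V\setminus H)/h\le2$ to $\sum_ig(p_i)/q_i$.

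For $i\in H$, we have $q_i\ge p_i^\theta(n/K)^{1-\theta}$ for every $\theta\in[0,1]$. Taking $\theta=3/4$ and $\theta=1/4$ in turn, and using concavity,
$$\sum_{i\in H}\frac{p_i^{3/2}}{q_i}\le\Big(\frac Kn\Big)^{1/4}\sum_{i\in H}p_i^{3/4}\le K^{1/4},\qquad\sum_{i\in H}\frac{\sqrt{p_i/K}}{q_i}\le\frac{K^{1/4}}{n^{3/4}}\sum_{i\in H}p_i^{1/4}\le K^{1/4}.$$
Thus $Q_t\le4K^{1/4}$, and Theorem 2 with $\varepsilon=0$ gives regret at most $\sqrt{40}\,K^{1/4}\sqrt T$.

Playing the center with probability $\varepsilon$ shows that $\kappa^{\rm in}(\varepsilon)\le1/\varepsilon$. If $T\ge\ln^2K$, Corollary 3 with $\varepsilon=(\ln^2K/T)^{1/3}$ gives $R^{\rm in}_T=O((T\ln K)^{2/3})$. For smaller $T$ this bound is trivial. The statements about ratios follow from these bounds and Corollary 7. ∎

**Proof of Theorem 9.** A sum $Z$ of independent indicators with $\mathbb EZ\le1$ satisfies $\mathbb P(Z\ge k)\le1/k!$. Hence any family of at most $K$ such sums satisfies
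$$\mathbb E\max_iZ_i\le d_K+\sum_{k>d_K}\frac K{k!}\le d_K+1.\tag{6}$$

*General probabilities.* Write $\kappa=\kappa^{\rm un}$, and let $\mu$ be optimal for it in Fact 1, so that $\mu_j\le1/\kappa$ for all $j$. Form a set $W$ by including each $j$ independently with probability $\kappa\mu_j$. By Chebyshev's inequality, $\mathbb P(|W|<\kappa/2)\le4/\kappa$.

For $i\in\operatorname{supp}\mu$, the variable $Z_i=|(W\cap S_i)\setminus\{i\}|$ is a sum of independent indicators with mean at most 1. When $|W|\ge\kappa/2$, apply Fact 1 to the uniform distribution on $W$. Otherwise use $1/\kappa^{\rm in}\le1$. Averaging over $W$ and using (6),
$$\frac1{\kappa^{\rm in}}\le\frac4\kappa+\frac2\kappa\Big(1+\mathbb E\max_iZ_i\Big)\le\frac{2d_K+8}\kappa.$$

*Lower bounds for density $1/K$.* Here $\mathbb E|S_i|\le2$, and $\mathbb E\max_i|S_i|\le d_K+2$ by (6). Taking $U=V$ in (1) gives $\kappa^{\rm un}(1)\ge K/2$ and $\kappa^{\rm in}(1)\ge K/(d_K+2)$. Apply Theorem 4 with $\varepsilon=1$.

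*Upper bounds for density $1/K$.* The bound $O(\sqrt{KT})$ always holds, so only the informed setting with large $K$ remains. Let $b=\lfloor\ln K/(8\ln\ln K)\rfloor$ and $n=\lceil K/\ln^2K\rceil$. Let $A$ and $A'$ be disjoint sets of size $n$. Each action of $A$ independently has exactly $b$ out-neighbors in $A'$ with probability
$$\binom nbK^{-b}\Big(1-\frac1K\Big)^{n-b}\ge\frac14\Big(\frac n{bK}\Big)^b\ge\frac14(\ln K)^{-3b}\ge\frac14K^{-3/8}.$$
For large $K$, some action of $A$ does so with probability at least $1/2$.

Let $\pi_{A,A'}$ play an action of $A$ with the most out-neighbors in $A'$, breaking ties uniformly. By symmetry, its playing probabilities are uniform on $A$, and it observes each member of $A'$ with probability at least $b/(2n)$.

Given $p$, sort the actions by decreasing probability. Split them into consecutive groups $A_0,A_1,\dots,A_s$, where $|A_0|<n$ and all other groups have size $n$. For $1\le l<s$, use $\pi_{A_l,A_{l+1}}$ with probability $n\min_{i\in A_l}p_i$. So far each action $i$ is played with probability at most $p_i$. We can therefore complete the mixture with a blind rule to obtain a member of $\Pi_0(p)$.

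This rule has $q_j\ge bp_j/2$ for $j\notin A_0\cup A_1$, and $q_j\ge p_j$ for all $j$. With $g(u)=u^{3/2}$ we get
$$Q_t\le\sqrt{2n}+2\sqrt K/b=O(\sqrt K/b).$$
The computation (4) with $\beta=1/2$ gives $B_g\le4\sqrt K$. Theorem 2 now gives regret $O(\sqrt{KT/b})$, and $b=\Theta(d_K)$. ∎

From here on, $\kappa=\kappa^{\rm in}$. The next lemma shows that it suffices to choose among a few random candidates.

**Lemma 13.** *Let $\nu$ be a distribution on $V$, and let $k$ be a positive integer with $k\ge6\kappa\ln(2k)$. There is a rule $\pi$ such that $\pi(G)\le k\nu$ coordinatewise for every $G$, and $\sum_j\nu_jq_j(\pi)\ge1/(2\kappa)$.*

**Proof.** Draw $X_1,\dots,X_k$ independently from $\nu$, and play a candidate that maximizes $v_a=\nu(S_{X_a}(G))$. The first property is a union bound, and $\sum_j\nu_jq_j(\pi)=\mathbb E\max_av_a$.

Let $Z_a=\sum_{b\ne a}\mathbb I\{X_b\in S_{X_a}\}$. Fact 1, applied to the empirical distribution of the candidates, gives $1+\mathbb E\max_aZ_a\ge k/\kappa$. Also,
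$$\mathbb E[2^{Z_a}\mid G,X_a]=(1+v_a)^{k-1}\le e^{kv_a}.$$
By Jensen's inequality, $\mathbb E\max_a(Z_a\ln2-kv_a)\le\ln\sum_a\mathbb E\big[2^{Z_a}e^{-kv_a}\big]\le\ln k$. Combining these bounds,
$$\mathbb E\max_av_a\ge\frac{\ln2}\kappa-\frac{\ln(2k)}k\ge\frac1{2\kappa}.\qquad∎$$

**Lemma 14.** *Fix $\mu$, and let $H_1,\dots,H_n$ be independent draws from $\mathcal D$. The output $(\sigma,C)$ of Rehearse satisfies the following.*

1. $\mathbb E[m(\sigma)]=\mu$.
2. *With probability at least $1-Ke^{-\tau/2}$, every $j\in C$ has $q_j(\sigma)\ge\tau/(4n)$.*
3. *If $n\ge192\kappa\tau$, then $\mu(C)\ge1/2$ with probability at least $1-e^{-\tau}$.*

**Proof.** The rule $\sigma_s$ is determined by $H_1,\dots,H_{s-1}$, so $\mathbb E[m(\sigma_s)]=\mathbb E[x_s]$. The vector $c_{n+1}$ is nonnegative and sums to zero, so $\sum_sx_s=n\mu$. This proves part 1.

For the other parts we use a standard fact. Let $z_s\in[0,1]$ be adapted, with conditional means $\bar z_s$. Since $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$,
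$$\mathbb E\exp\sum_s(z_s-2\bar z_s)\le1,\qquad\mathbb E\exp\sum_s(\bar z_s/2-z_s)\le1.\tag{7}$$

For part 2, take $z_s=y_{j,s}$, for which $\sum_s\bar z_s=nq_j(\sigma)$. If $j\in C$ and $q_j(\sigma)<\tau/(4n)$, then the first exponent in (7) exceeds $\tau/2$. Apply Markov's inequality and a union bound over $j$.

For part 3, take $z_s=\sum_{j\in A_s}\mu_jy_{j,s}$. This is the optimal value in step 2 on the graph $H_s$. An action leaves $A_s$ once its total reaches $\tau$, so $\sum_sz_s\le\tau+1$.

Consider a step $s\le\lceil n/4\rceil$ with $\mu(A_s)>1/2$. Then $c_s(A_s)\ge n\mu(A_s)-(s-1)\ge n/4$. Let $\nu$ be the normalized restriction of $c_s$ to $A_s$, so that $\nu\le4c_s/n\le4\mu$.

The integer $k=\lfloor48\kappa\tau\rfloor$ is at most $n/4$. It meets the condition of Lemma 13, because $\ln(2k)\le\ln(96K\tau)\le3\tau$. The resulting rule satisfies $\pi(G)\le k\nu\le c_s$, so it is feasible in step 2 for every $G$. Therefore
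$$\bar z_s\ge\sum_{j\in A_s}\mu_jq_j(\pi)\ge\frac14\sum_j\nu_jq_j(\pi)\ge\frac1{8\kappa}.$$
If $\mu(C)<1/2$, then $\mu(A_s)>1/2$ for all $s$, and so $\sum_s\bar z_s\ge n/(32\kappa)\ge6\tau$. The second exponent in (7) is then at least $3\tau-(\tau+1)\ge\tau$. Markov's inequality completes the proof. ∎

**Proof of Theorem 10.** Fix a comparison action $k$, and condition on the history before an epoch with parameter $n$. We first show that the expected regret in this epoch is $O(M\sqrt{NT\ln K})$. This is trivial if $N>T$, so assume $N\le T$.

*Independence.* Let $\mathcal H_b$ be the history before block $b-1$ starts. The distribution $p$ used in block $b$ is determined by $\mathcal H_b$, because the two weight vectors alternate. The event that block $b$ is played in full in this epoch is also determined by $\mathcal H_b$. Indeed, the test at the end of block $b-1$ depends only on the weights entering that block and on the graphs of block $b-2$.

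Condition on $\mathcal H_b$ and on this event. The graphs of blocks $b-1$ and $b$ are then independent draws from $\mathcal D$. The losses of block $b$ are fixed, since the adversary is oblivious. Let $\bar\ell$ be their average over the block.

*The player's loss.* The set $U_l$ is determined by the batches before batch $l$. By part 1 of Lemma 14,
$$\mathbb E[w_l\,m_i(\sigma^l)]=\mathbb E\big[p_i\,\mathbb I\{i\in U_l\}\big]/M\qquad(1\le l\le M).$$
Summing over $l$ and adding $\mathbb E\rho_i$ shows that the action in each round of the block has law exactly $p$. So the expected loss in the block is $N\langle p,\bar\ell\rangle$.

*The estimates.* Condition further on the graphs of block $b-1$, and write $\mathbb E'$ for the resulting expectation. Given $J=l$, an action $j\in C_l$ is observed in each round independently with probability $q_j(\sigma^l)$. Given that it is observed $r\ge1$ times, the observation times form a uniform $r$-subset of the block. Hence
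$$\mathbb E'\widehat\ell_j=\bar\ell_j\Big(1-\big(1-q_j(\sigma^l)\big)^N\Big),\qquad\mathbb E'\widehat\ell_j^{\,2}\le\frac1{w_l}\qquad(j\in C_l).$$
The sets $C_1,\dots,C_M,U_{M+1}$ partition $V$, and $\widehat\ell$ vanishes on $U_{M+1}$. It follows that $\mathbb E'\widehat\ell_k\le\bar\ell_k$ and
$$\mathbb E'\sum_jp_j\widehat\ell_j^{\,2}\le\sum_{l:\,C_l\ne\emptyset}\frac{p(C_l)}{w_l}\le M^2.$$
By part 2 of Lemma 14, outside an event of probability $MKe^{-\tau/2}\le1/T$, all the terms $(1-q_j(\sigma^l))^N$ above are at most $e^{-\tau/4}\le1/T$. Therefore
$$\langle p,\bar\ell\rangle-\bar\ell_k\le\mathbb E\big[\langle p,\widehat\ell\rangle-\widehat\ell_k+p(U_{M+1})\ \big|\ \mathcal H_b\big]+\frac2T.\tag{8}$$

*Summing over blocks.* Over the blocks in which it is used, each weight vector satisfies the pathwise exponential-weights inequality for nonnegative losses (see the proof of Theorem 1 in [3]):
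$$\sum_b\big(\langle p,\widehat\ell\rangle-\widehat\ell_k\big)\le\frac{\ln K}\eta+\frac\eta2\sum_b\sum_jp_j\widehat\ell_j^{\,2}.$$
The epoch has at most $T/N$ full blocks, and $p(U_{M+1})\le1/T$ in all but the last. Block 0 and a final incomplete block cost at most $N$ each. Multiplying (8) by $N$ and summing, the expected regret in the epoch is at most
$$\frac{2N\ln K}\eta+\frac{\eta M^2T}2+3N+3=O\big(M\sqrt{NT\ln K}\big).$$

*Summing over epochs.* Let $n^*$ be the least power of two with $n^*\ge192\kappa\tau$. By part 3 of Lemma 14, a block of epoch $n^*$ has $p(U_{M+1})\le2^{-M}\le1/T$ except with probability $Me^{-\tau}$. So later epochs occur with probability at most $TMe^{-\tau}\le1/T$, and they contribute at most 1 to the regret. The bounds for $n\le n^*$ form a geometric series with sum
$$O\big(M\sqrt{Mn^*T\ln K}\big)=O\big(\sqrt{\kappa T}\,\ln^{5/2}(KT)\big).$$

*Running time.* One step of Rehearse takes $O(K^2)$ operations, and each graph is used in at most one step. To sample from $\sigma^l(G_t)$, draw $s$ uniformly and evaluate $\sigma_s(G_t)$ from the stored pair $(c_s,A_s)$, again in $O(K^2)$ operations. ∎
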